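\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[1]{\langle #1\rangle}
\newcommand{\Mq}{\mathcal{M}_q}
\newcommand{\Mr}{\mathcal{M}_r}
\newcommand{\Tq}{\mathcal{T}_q}
\newcommand{\Tr}{\mathcal{T}_r}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Eh}{\widehat{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Low-rank Parareal: convergence to the fine accuracy\\
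for dissipative nonlinear problems with a gap at the coarse rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank Parareal couples two dynamical low-rank approximations, of a coarse and a fine rank. Its known error bounds concern affine problems, need large steps and singular value gaps at both ranks, and stagnate at the coarse modeling error. We analyze the unchanged algorithm for nonlinear problems with one-sided Lipschitz constant $\ell<0$ near the solution. We assume a singular value ratio at most $\theta<1$ at the coarse rank, and a coarse modeling error below an explicit multiple of the last retained singular value. No gap is needed at the fine rank. For large steps $h$, we prove linear and superlinear bounds that stagnate at the fine accuracy. For vector fields with Lipschitz derivative and small initial and fine errors, we obtain the convergence factor $\max\{\rho,\rho\theta/(1-\theta-\rho)\}$, where $\rho=e^{\ell h}$, up to an explicit perturbation. On a linear problem where the perturbation vanishes, this factor is optimal, and local convergence is uniform in the number of steps exactly when $|\ell|h>\log\frac{1+\theta}{1-\theta}$.
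\end{abstract}

\section{Introduction}

We study the time-parallel solution of the matrix differential equation
\begin{equation}\label{eq:ode}
\dot X(t)=F(X(t)),\qquad t\in[0,T],\qquad X(0)=X_0\in\R^{m\times m},
\end{equation}
when $m$ is large and $X(t)$ stays close to a matrix of small rank. The dynamical low-rank approximation (DLRA) of Koch and Lubich~\cite{KL} exploits this structure by projecting $F$ onto the tangent spaces of a fixed-rank manifold. Its error can be bounded in terms of the discarded part of $F$, called the modeling error, independently of small singular values~\cite{KLW}.

The Parareal algorithm~\cite{LMT} distributes the time interval over processors and couples the pieces by a cheap coarse solver. Its classical analysis is due to Gander and Vandewalle~\cite{GV} for linear problems and to Gander and Hairer~\cite{GH} for nonlinear ones; see~\cite{LLWZ} for recent results on semilinear parabolic equations. Carrel, Gander and Vandereycken~\cite{CGV} introduced low-rank Parareal, in which both solvers are DLRA flows and differ only in their rank. The classical theory does not apply to it: the coarse solver is discontinuous, and its difference to the fine solver does not vanish as the step tends to zero.

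Two later works treat other coarse solvers based on dimension reduction. Gander, Ohlberger and Rave~\cite{GOR} truncate the singular value decomposition (SVD) of an affine propagator. They obtain an improved rate when the coarse space is invariant, which is the closest precedent for the rate $e^{\ell h}$ below. Tan, Xu, Zhang and Su~\cite{TXZS} analyze nonlinear problems with a linear projection, using an a posteriori propagation factor. Neither work covers truncation of the state to a fixed rank. To our knowledge, the bounds in~\cite{CGV} are still the best available for low-rank Parareal, and our aim is to improve them.

\section{Preliminaries and contributions}

\subsection{The low-rank Parareal algorithm}

We write $\norm{\cdot}$ and $\norm{\cdot}_2$ for the Frobenius and spectral norms, and $Y^+$ for the pseudoinverse. Let $\mathcal M_j$ be the manifold of matrices of rank $j$. The projections onto its normal and tangent spaces at $Y$ are
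\[
\cP_Y^\perp Z=(I-YY^+)Z(I-Y^+Y),\qquad \cP_Y=I-\cP_Y^\perp .
\]
Let $\mathcal T_j$ be the truncated SVD of rank $j$. All truncations of a matrix use the same SVD, so that $\Tq\Tr=\Tq$ for $q<r$. The field $F$ is locally Lipschitz, and $\phi^t$ is its flow. The DLRA flow $\psi_j^t$ on $\mathcal M_j$ is that of
\[
\dot Y=F(Y)-\cN_j(Y),\qquad \cN_j(Y)=\cP_Y^\perp F(Y).
\]
Finally, $T=Nh$, $t_n=nh$ and $X_n=X(t_n)$.

\begin{definition}[Low-rank Parareal~\cite{CGV}]
Let $1\le q<r\le m$ and $X_0\in\Mr$. Given $Y_1^0,\dots,Y_N^0$, set $Y_0^k=X_0$ for all $k$ and
\begin{equation}\label{eq:alg}
Y_{n+1}^{k+1}=\psi_r^h(\Tr Y_n^k)+\psi_q^h(\Tq Y_n^{k+1})-\psi_q^h(\Tq Y_n^k).
\end{equation}
The standard initialization is $Y_{n+1}^0=\psi_q^h(\Tq Y_n^0)+\mathcal E_n$, where the small matrices $\mathcal E_n$ serve to raise the rank.
\end{definition}

As in~\cite{CGV}, we suppose throughout that the DLRA problems called by the algorithm have solutions on $[0,h]$. Unless stated otherwise, the initialization is arbitrary. We put
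\[
E_n^k=Y_n^k-X_n,\qquad \gamma=\max_n\norm{E_n^0}.
\]

\subsection{Dynamical low-rank approximation}

Our hypotheses are imposed on the balls $\cB_t=\{Y:\norm{Y-X(t)}\le R\}$, where $0<R\le\infty$.

\begin{assumption}[DLRA assumptions]\label{ass:1}
There are $\ell<0$ and $\varepsilon_q,\eta\ge0$ such that, for all $t\in[0,T]$:
\begin{itemize}
\item $\scal{Y-Z,F(Y)-F(Z)}\le\ell\norm{Y-Z}^2$ for $Y,Z\in\cB_t$.
\item $\norm{\cN_q(Y)}\le\varepsilon_q$ for $Y\in\Mq\cap\cB_t$.
\item $\norm{\psi_r^h(Z)-\phi^h(Z)}\le\eta$ for each input $Z=\Tr Y_n^k$ of the fine solver with $\norm{Z-X_n}<R$.
\end{itemize}
Moreover, $\tau:=\max\{\max_n\norm{X_n-\Tq X_n},\ \varepsilon_q/|\ell|\}$ satisfies $\tau<R$.
\end{assumption}

Thus $\eta$ is the local error of the fine solver, and it is zero if $r=m$. If $\norm{\cN_r}\le\varepsilon_r<|\ell|R$ on $\Mr\cap\cB_t$, Gr\"onwall's lemma gives the usual value $\eta=\varepsilon_r\int_0^he^{\ell s}ds$. In particular, the DLRA assumptions of~\cite{CGV} with $\ell<0$ imply Assumption~\ref{ass:1} with $R=\infty$. We use nothing about the fine solver except the bound $\eta$ and the fact that its output has rank at most $r$.

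\begin{assumption}[Coarse rank]\label{ass:2}
There are $\sigma>0$ and $0\le\theta<1$ such that
\[
\sigma_q(X_n)\ge\sigma,\qquad \sigma_{q+1}(X_n)\le\theta\,\sigma_q(X_n)\qquad(0\le n\le N).
\]
For $n<N$, the reference trajectories $\Wb_n(t)=\psi_q^t(\Tq X_n)$ exist on $[0,h]$ and satisfy $\sigma_q(\Wb_n(t))\ge\sigma$. Moreover,
\[
\lambda:=\ell+\frac{3\varepsilon_q}{2\sigma}<0 .
\]
\end{assumption}

By~\eqref{eq:ref} below, $\sigma=\min_t\sigma_q(X(t))-\tau$ is a valid lower bound whenever it is positive. We abbreviate
\[
\rho=e^{\ell h},\qquad \rho_q=e^{\lambda h},\qquad c=\frac{2}{1-\theta}\ge2 .
\]

\subsection{Contributions}

For affine $F$, Theorems 3.3, 3.5 and 3.6 of~\cite{CGV} give bounds of the form
\begin{equation}\label{eq:old}
\norm{E_n^k}\le B_{n,k}\,\gamma+\frac{\kappa}{1-\alpha-\beta},\qquad
\kappa=\rho\max_n\norm{X_n-\Tr X_n}+(2\varepsilon_q+\varepsilon_r)\int_0^he^{\ell s}ds,
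\end{equation}
provided $\alpha+\beta<1$. Here $B_{n,k}$ decays in $k$, and $\alpha/\rho$, $\beta/\rho$ are Lipschitz constants of $\Tr-\Tq$ and $\Tq$. These constants exist only locally, and their estimates need gaps at both ranks. Both are at least $1$, which has two consequences. First, \eqref{eq:old} requires $|\ell|h>\log2$. Second, its last term is at least $2\varepsilon_q/|\ell|$, twice the standard bound for the modeling error accumulated by the coarse solver alone. So \eqref{eq:old} does not show that iterating reduces that error. The authors of~\cite{CGV} also raise the question of nonlinear fields, and observe numerically that smaller steps work and that the fine gap is unnecessary.

We prove the following under Assumptions~\ref{ass:1} and~\ref{ass:2}, for nonlinear $F$ and without a fine gap.
\begin{enumerate}
\item For large steps, \eqref{eq:old} holds with explicit finite $\alpha,\beta$ and with the term $2\varepsilon_q$ deleted (Theorem~\ref{thm:large}). If $R=\infty$, the initial error is unrestricted.
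\item If $F'$ is Lipschitz and the initial and fine errors are small, the convergence factor is
\begin{equation}\label{eq:mustar}
\mu_*=\max\Big\{\rho,\ \frac{\rho\theta}{1-\theta-\rho}\Big\}\qquad(\mu_*=\infty\text{ if }\rho\ge1-\theta),
\end{equation}
up to an explicit perturbation (Theorem~\ref{thm:small}). This is the main result. If the gap is large and the perturbation is small, it covers arbitrarily small steps from the standard initialization (Corollary~\ref{cor:std}).
\item The factor $\mu_*$ is attained on a linear problem for which the perturbation vanishes (Theorem~\ref{thm:opt}).
\end{enumerate}
No constant depends on the Lipschitz constant of $F$, on $\sigma_r$, or explicitly on $m$ or $N$. The hypotheses on $\sigma$ and $\lambda$ have no counterpart in~\cite{CGV}. They are the price for removing $\varepsilon_q$ from $\kappa$; see Remark~\ref{rem:nolambda}.

\section{Convergence analysis}

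\subsection{Truncations and flows}

The first two lemmas collect facts of a known type, in the explicit form that we need. Inequality~\eqref{eq:reach} is a version of Federer's inequality for sets of positive reach~\cite{Fed}, and \eqref{eq:wei} is essentially \cite[Lemma 4.1]{WCCL}. The Weingarten map of $\Mq$ and the differential of $\Tq$ are computed in~\cite{AMT,FL}; see~\cite{VCR} for expansions with remainder.

\begin{lemma}[Curvature]\label{lem:curv}
Let $W\in\Mq$ and let $M$ be normal at $W$. If $\rank Z\le q$, then
\begin{equation}\label{eq:reach}
2|\scal{M,Z-W}|\le\frac{\norm M_2}{\sigma_q(W)}\norm{Z-W}^2,\qquad
\norm{\cP_W^\perp Z}\le\frac{\norm{Z-W}^2}{2\sigma_q(W)} .
\end{equation}
For $Z$ of any rank,
\begin{equation}\label{eq:wei}
\norm{\cP_Z^\perp W}\le\frac{\norm{Z-W}^2}{\sigma_q(W)} .
\end{equation}
\end{lemma}

\begin{proof}
For $M\ne0$ and $s=\pm\sigma_q(W)/\norm M_2$, the matrix $W$ is a best rank-$q$ approximation of $W+sM$. Expanding $\norm{W+sM-Z}^2\ge\norm{sM}^2$ gives the first inequality. The choice $M=\cP_W^\perp Z$ gives the second. The third follows from $\cP_Z^\perp W=(I-ZZ^+)(W-Z)W^+(W-Z)(I-Z^+Z)$.
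\end{proof}

\begin{lemma}[Coarse truncation]\label{lem:coarse}
Let $\sigma_q(X)\ge\sigma$ and $\sigma_{q+1}(X)\le\theta\sigma_q(X)$. There is a self-adjoint operator $D$ on $\R^{m\times m}$, with spectrum in $\{0\}\cup[\frac1{1+\theta},\frac1{1-\theta}]$, such that for all $E$ the difference $\Delta=\Tq(X+E)-\Tq X$ satisfies
\[
\norm\Delta\le c\norm E,\qquad \norm{\Delta-DE}\le\frac{2c^3}{\sigma}\norm E^2 .
\]
\end{lemma}

\begin{proof}
Put $W=\Tq X$, $M=X-W$ and $Z=W+\Delta$. From $\norm{X+E-Z}\le\norm{X+E-W}$ and \eqref{eq:reach},
\[
\norm\Delta^2\le2\scal{E+M,\Delta}\le2\norm E\norm\Delta+\theta\norm\Delta^2 ,
\]
which is the first claim. Define the Weingarten map
\begin{equation}\label{eq:wein}
\cW H=(W^+)^TH^TM+MH^T(W^+)^T .
\end{equation}
In singular vector coordinates, $W=\diag(S,0)$ and $M=\diag(0,M_2)$. The only nonzero blocks of $\cW H$ are the $(1,2)$ block $S^{-1}H_{21}^TM_2$ and the $(2,1)$ block $M_2H_{12}^TS^{-1}$. Hence $\cW=\cP_W\cW\cP_W$ is self-adjoint with norm at most $\theta$. So $D=(I-\cW)^{-1}\cP_W$ is self-adjoint and has the stated spectrum.

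The remainder $M'=X+E-Z=M+E-\Delta$ satisfies $Z^TM'=0$ and $M'Z^T=0$. Therefore $WW^+M'=-(W^+)^T\Delta^TM'$ and $M'W^+W=-M'\Delta^T(W^+)^T$, and
\[
\cP_W(E-\Delta)=\cP_WM'=-(W^+)^T\Delta^TM'-(I-WW^+)M'\Delta^T(W^+)^T=-\cW\Delta+\xi .
\]
Here $\norm\xi\le2\norm\Delta\norm{E-\Delta}/\sigma\le3c^2\norm E^2/\sigma$, because $1+c\le3c/2$. Solving for $\cP_W\Delta$ gives $\Delta-DE=\cP_W^\perp Z-(I-\cW)^{-1}\xi$. By \eqref{eq:reach}, its norm is at most $(c^2/2+3c^3/2)\norm E^2/\sigma$.
\end{proof}

The next lemma replaces the gap at the fine rank. It shows that the fine truncation of a Parareal update is controlled by the curvature of the \emph{coarse} manifold.

\begin{lemma}[Fine truncation]\label{lem:fine}
Let $\rank Z\le r$ and $V,W\in\Mq$. Then $Y=Z+W-V$ satisfies
\[
\norm{Y-\Tr Y}\le\frac{3\,\norm{\Tq Z-V}\,\norm{W-V}}{\sigma_q(V)} .
\]
\end{lemma}

\begin{proof}
Put $A=\Tq Z$, $d=W-V$ and $x=\norm d/\sigma_q(V)$. Since $\rank(Z-A)\le r-q$, it suffices to find a matrix of rank at most $q$ within distance $3x\norm{A-V}$ of $A+d$. If $x\ge1/3$, take $W$.

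Otherwise let $\Pi=V^+V$. Then $W\Pi=V+d\Pi$ has $\sigma_q(W\Pi)\ge(1-x)\sigma_q(V)>0$, so it has the same range as $W$. Set $L=dV^+$ and $M=(W\Pi)^+d(I-\Pi)$. We have $(I+L)V=W\Pi$. Since $d(I-\Pi)=W(I-\Pi)$, we also have $W\Pi(I+M)=W$. Thus
\[
(I+L)A(I+M)-(A+d)=(I+L)(A-V)(I+M)-(A-V).
\]
As $\norm L_2\le x$ and $\norm M_2\le x/(1-x)$, the right-hand side has norm at most $\frac{2x}{1-x}\norm{A-V}\le3x\norm{A-V}$.
\end{proof}

For the flows we combine curvature bounds with Gr\"onwall's lemma, as is customary for DLRA~\cite{KL,BEKU}. Only the reference trajectory needs a lower bound on its singular values. Differential inequalities for norms are meant almost everywhere.

\begin{lemma}[Stability of the flows]\label{lem:flow}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, for $n<N$ and $0\le t\le h$,
\begin{align}
\norm{\Wb_n(t)-X(t_n+t)}&\le\tau,\label{eq:ref}\\
\norm{\phi^t(Z)-X(t_n+t)}&\le e^{\ell t}\norm{Z-X_n}&&\text{if }\norm{Z-X_n}<R,\label{eq:exact}\\
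\norm{\psi_q^t(\Tq Y)-\Wb_n(t)}&\le c\,e^{\lambda t}\norm{Y-X_n}&&\text{if }\tau+c\norm{Y-X_n}<R,\label{eq:stab}
\end{align}
the last as long as the flow exists.
\end{lemma}

\begin{proof}
We derive each bound while the trajectories lie in $\cB_{t_n+t}$. The bound then shows that they never reach the boundary. Estimate \eqref{eq:exact} is Gr\"onwall's lemma. Any coarse trajectory $W$ satisfies
\begin{equation}\label{eq:model}
\tfrac{d}{dt}\norm{W-X}\le\ell\norm{W-X}+\varepsilon_q ,
\end{equation}
which gives \eqref{eq:ref}. For $W=\psi_q^t(\Tq Y)$ and $\Wb=\Wb_n(t)$, Lemma~\ref{lem:curv} yields
\begin{align*}
\tfrac12\tfrac{d}{dt}\norm{W-\Wb}^2
&\le\ell\norm{W-\Wb}^2+\scal{\cP_W^\perp\Wb,\cN_q(W)}+\scal{W-\Wb,\cN_q(\Wb)}\\
&\le\Big(\ell+\frac{\varepsilon_q}{\sigma}+\frac{\varepsilon_q}{2\sigma}\Big)\norm{W-\Wb}^2 .
\end{align*}
Lemma~\ref{lem:coarse} bounds the initial difference, and \eqref{eq:stab} follows.
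\end{proof}

\subsection{Convergence for large steps}

\begin{theorem}[Linear and superlinear convergence]\label{thm:large}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and set
\[
\alpha=2\rho+c\rho_q,\qquad\beta=c\rho_q,\qquad\kappa=\rho\max_n\norm{X_n-\Tr X_n}+\eta .
\]
Suppose that $\alpha+\beta<1$ and that $a=\gamma+\kappa/(1-\alpha-\beta)$ satisfies $\tau+ca<R$. Then, for all $n$ and all $k\ge1$,
\[
\norm{E_n^k}\le B_{n,k}\,\gamma+\frac{\kappa}{1-\alpha-\beta},
\]
where $B_{n,k}=0$ for $n\le k$, and otherwise
\[
B_{n,k}=\alpha^k\min\Big\{\frac1{(1-\beta)^k},\ (1+\beta)^{n-1},\ \frac1{1-\beta}\binom{n-2}{k-1}\Big\}.
\]
\end{theorem}

\begin{proof}
Suppose that $\norm{E_n^k}\le a$ for all $k$, which is true for $n=0$. Since $\norm{\Tr Y_n^k-Y_n^k}\le\norm{\Tr X_n-Y_n^k}$,
\[
\norm{\Tr Y_n^k-X_n}\le2\norm{E_n^k}+\norm{X_n-\Tr X_n}\le ca+\tau<R .
\]
Subtract $X_{n+1}$ from \eqref{eq:alg} and compare both coarse terms with $\Wb_n(h)$. By \eqref{eq:exact} and \eqref{eq:stab},
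\[
\norm{E_{n+1}^{k+1}}\le\alpha\norm{E_n^k}+\beta\norm{E_n^{k+1}}+\kappa\le a .
\]
By induction, this recursion holds for all $n$ and $k$. We solve it as in~\cite{GH,CGV}. The system
\[
e_{n+1}^{k+1}=\alpha e_n^k+\beta e_n^{k+1},\qquad e_0^k=0,\qquad e_n^0=1\quad(n\ge1)
\]
has, by Pascal's rule and for any real $\alpha,\beta$, the solution
\begin{equation}\label{eq:explicit}
e_n^k=\alpha^k\sum_{i=0}^{n-k-1}\binom{i+k-1}{i}\beta^i\qquad(k\ge1).
\end{equation}
By comparison, $\norm{E_n^k}-\kappa/(1-\alpha-\beta)\le\gamma e_n^k$. The three bounds follow by extending the sum to infinity, or by bounding the binomial coefficient by $\binom{n-1}{i}$ or by $\binom{n-2}{k-1}$.
\end{proof}

\begin{remark}\label{rem:nolambda}
If only the gap condition of Assumption~\ref{ass:2} is available, one can compare the two coarse trajectories directly, using $\frac d{dt}\norm{W-V}\le\ell\norm{W-V}+2\varepsilon_q$. They stay in the balls by \eqref{eq:model}. The theorem then holds with $\rho_q$ replaced by $\rho$ and with $2\varepsilon_q\int_0^he^{\ell s}ds$ added to $\kappa$. This version of \eqref{eq:old} still allows nonlinear $F$ and needs no fine gap.
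\end{remark}

\subsection{Convergence for small steps}

Any recursion of the above type adds the norms of the old and the new error, and this forces $h$ to be large. However, the coarse solver passes on mainly the tangential part of the new error, and the correction passes on mainly the normal part of the old error. To exploit their orthogonality, we need some smoothness.

\begin{assumption}[Smoothness]\label{ass:3}
The field $F$ is continuously differentiable, and $F'$ has Lipschitz constant $K$ on each $\cB_t$. The number $\Lambda$ satisfies
\[
\norm{\cN_q(Y)-\cN_q(\Wb_n(t))}\le\Lambda\norm{Y-\Wb_n(t)}\qquad\text{for }Y\in\Mq\cap\cB_{t_n+t},\quad n<N,\quad 0\le t\le h .
\]
\end{assumption}

The affine part of $F$, however stiff, does not contribute to $K$. The second condition only names a constant: Theorem~\ref{thm:Lambda} bounds $\Lambda$ in terms of the other data. We set
\[
\zeta=\max_{n<N}\norm{\Wb_n(h)-\Tq X_{n+1}}\le2\tau,\qquad
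\chi(a)=c\rho_q\Big[h\big(\Lambda+K(\tau+2ca)\big)+\frac{4\zeta+6c^2a}{\sigma}\Big].
\]
Since \eqref{eq:alg} depends on the iterates only through their truncations, we work with
\[
\Eh_n^k=\Tr Y_n^k-X_n,\qquad\widehat\gamma=\max_n\norm{\Eh_n^0}.
\]
Let $D_n$ be the operator of Lemma~\ref{lem:coarse} at $X_n$.

\begin{lemma}[Iteration of the error]\label{lem:iter}
Let Assumptions~\ref{ass:1}--\ref{ass:3} hold. Suppose that $ca\le\sigma/4$, $\tau+3ca<R$ and $\eta\le(1-\rho)a$. If $\norm{\Eh_n^k}$ and $\norm{\Eh_n^{k+1}}$ are at most $a$, then $\norm{E_{n+1}^{k+1}}$ and $\norm{\Eh_{n+1}^{k+1}}$ are at most
\begin{equation}\label{eq:iter}
\rho\,\norm{D_n\Eh_n^{k+1}+(I-D_n)\Eh_n^k}+\chi(a)\big(\norm{\Eh_n^{k+1}}+\norm{\Eh_n^k}\big)+\eta .
\end{equation}
\end{lemma}

\begin{proof}
Following~\cite[Lemma 3.2]{CGV}, we interpolate the error by a combination of trajectories. Let
\[
Z=\phi^t(\Tr Y_n^k),\qquad W=\psi_q^t(\Tq Y_n^{k+1}),\qquad V=\psi_q^t(\Tq Y_n^k),\qquad d=W-V,
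\]
and $E=Z+d-X$, where $X=X(t_n+t)$. Put $s=\norm{\Eh_n^{k+1}}+\norm{\Eh_n^k}$. Lemma~\ref{lem:flow}, applied to the truncated iterates, gives
\begin{equation}\label{eq:d}
\norm d\le\norm{W-\Wb_n}+\norm{V-\Wb_n}\le cs\,e^{\lambda t},\qquad\norm{Z-V}\le\tau+2ca .
\end{equation}
It also shows that $Z$, $Z+d$, $V$ and $W$ lie in the convex set $\cB_{t_n+t}$.

We first propagate $E$. Its derivative is
\[
\dot E=\big[F(Z+d)-F(X)\big]-\big[F(Z+d)-F(Z)-F(V+d)+F(V)\big]-\big[\cN_q(W)-\cN_q(V)\big].
\]
The second bracket equals $\int_0^1(F'(Z+ud)-F'(V+ud))d\,du$, so its norm is at most $K\norm{Z-V}\norm d$. The third has norm at most $\Lambda cs\,e^{\lambda t}$ by \eqref{eq:d}. Hence
\[
\tfrac d{dt}\norm E\le\ell\norm E+\big(\Lambda+K(\tau+2ca)\big)cs\,e^{\lambda t}.
\]
Since $\ell\le\lambda$, we obtain
\begin{equation}\label{eq:p1}
\norm{E(h)}\le\rho\norm{E(0)}+c\rho_qh\big(\Lambda+K(\tau+2ca)\big)s .
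\end{equation}

Next, $E(0)=\Eh_n^k+\Tq(X_n+\Eh_n^{k+1})-\Tq(X_n+\Eh_n^k)$. By Lemma~\ref{lem:coarse},
\begin{equation}\label{eq:p2}
\norm{E(0)}\le\norm{D_n\Eh_n^{k+1}+(I-D_n)\Eh_n^k}+2c^3as/\sigma .
\end{equation}

Finally, let $\widetilde Z=\psi_r^h(\Tr Y_n^k)$, so that $Y_{n+1}^{k+1}=\widetilde Z+d(h)$ and $\norm{E_{n+1}^{k+1}}\le\norm{E(h)}+\eta$. We have $\norm{\widetilde Z-X_{n+1}}\le\rho a+\eta\le a$. Lemma~\ref{lem:coarse} at $X_{n+1}$ and \eqref{eq:stab} give $\norm{\Tq\widetilde Z-V(h)}\le\zeta+2ca$. Also $\sigma_q(V(h))\ge\sigma-ca\ge3\sigma/4$. Lemma~\ref{lem:fine} therefore yields
\begin{equation}\label{eq:p3}
\norm{\Eh_{n+1}^{k+1}-E_{n+1}^{k+1}}\le4c\rho_q(\zeta+2ca)s/\sigma .
\end{equation}
Combine \eqref{eq:p1}--\eqref{eq:p3}, using $\rho\le\rho_q$ and $2c^2+8c\le6c^2$.
\end{proof}

We now sum squares over the \emph{iteration} index at a fixed time, in the spirit of energy estimates for two-dimensional systems of Roesser type~\cite{Roe}. The operator $D_n$ does not depend on that index and can be diagonalized.

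\begin{theorem}[Linear convergence for small steps]\label{thm:small}
Let Assumptions~\ref{ass:1}--\ref{ass:3} hold. Let $0<\mu<1$ and $a>0$ satisfy $ca\le\sigma/4$, $\tau+3ca<R$ and
\begin{equation}\label{eq:Gamma}
\Gamma:=\rho\max\Big\{\frac1\mu,\ \frac{1+\theta/\mu}{1-\theta}\Big\}+\Big(1+\frac1\mu\Big)\chi(a)<1 .
\end{equation}
Define
\[
b_k=\frac{\mu^k\,\widehat\gamma}{\sqrt{1-\Gamma^2}}+\frac{\eta}{(1-\Gamma)\sqrt{1-\mu^2}} .
\]
If $b_0\le a$, then $\norm{E_n^k}\le b_k$ and $\norm{\Eh_n^k}\le b_k$ for all $n$ and all $k\ge1$.
\end{theorem}

The first term of $\Gamma$ is less than $1$ exactly when $\mu>\mu_*$, with $\mu_*$ from \eqref{eq:mustar}. If \eqref{eq:Gamma} holds at $a=0$, then all conditions on $a$ hold for small $a>0$, and the theorem applies once $\widehat\gamma$ and $\eta$ are small enough.

\begin{proof}
For a sequence $x=(x^j)_{j\ge0}$, define
\[
|x|_k^2=\sum_{j=0}^k\mu^{2(k-j)}\norm{x^j}^2,
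\]
and let $|x|_{k,*}$ be the same expression without the term $j=0$. The shifted sequence $(Sx)^j=x^{j-1}$ satisfies $|Sx|_{k,*}\le|x|_k/\mu$.

Let $g$ be the maximum in \eqref{eq:Gamma}. Every eigenvalue $\nu$ of $D_n$ satisfies $\nu+|1-\nu|/\mu\le g$. Indeed, the left-hand side is at most $1/\mu$ for $0\le\nu\le1$, and at most $(1+\theta/\mu)/(1-\theta)$ for $1\le\nu\le1/(1-\theta)$. Apply the triangle inequality in each eigenspace of $D_n$ and sum the squares over these orthogonal spaces. This gives
\begin{equation}\label{eq:energy}
|D_nx+(I-D_n)Sx|_{k,*}\le g\,|x|_k .
\end{equation}

Write $b_k=p_k+f$, where $p_k=\mu^k\widehat\gamma/\sqrt{1-\Gamma^2}$. We show by induction on $n$ that $|\Eh_n|_k\le b_k$ for all $k\ge0$. For $n=0$ the errors vanish. If the claim holds for $n$, then $\norm{\Eh_n^k}\le b_0\le a$ for all $k$. Moreover, $\Gamma\ge\rho$ gives $\eta\le(1-\Gamma)a\le(1-\rho)a$. So Lemma~\ref{lem:iter} applies for every $k$. By \eqref{eq:energy} and Minkowski's inequality,
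\[
\max\big\{|E_{n+1}|_{k,*},\,|\Eh_{n+1}|_{k,*}\big\}\le\Gamma|\Eh_n|_k+\frac{\eta}{\sqrt{1-\mu^2}}\le\Gamma b_k+(1-\Gamma)f=\Gamma p_k+f .
\]
In particular, $\norm{E_{n+1}^k}\le b_k$ for $k\ge1$. The term $j=0$ contributes at most $\mu^{2k}\widehat\gamma^2=(1-\Gamma^2)p_k^2$, whence
\[
|\Eh_{n+1}|_k^2\le(\Gamma p_k+f)^2+(1-\Gamma^2)p_k^2\le(p_k+f)^2 .\qedhere
\]
\end{proof}

When the gap is large, the standard initialization is accurate enough for this theorem.

\begin{corollary}[Standard initialization]\label{cor:std}
There are absolute constants $\delta,C>0$ with the following property. Let Assumptions~\ref{ass:1}--\ref{ass:3} hold, let $x=|\ell|h\le2$, and suppose that
\[
\tau\le\delta x^{3/2}\sigma,\qquad\tau\le\delta x^{1/2}R,\qquad\Lambda+K\tau x^{-1/2}\le\delta|\ell|,\qquad\eta\le x\tau .
\]
Then the standard initialization with $\norm{\mathcal E_n}\le(1-\rho)\tau/2$ gives, for all $n$ and all $k\ge1$,
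\[
\norm{E_n^k}\le\frac{C}{\sqrt x}\Big(e^{-xk/2}\,\tau+\frac\eta x\Big).
\]
\end{corollary}

\begin{proof}
For small $\delta$ we have $2\tau<R$. Suppose that $\norm{\Tq Y_n^0-X_n}\le2\tau$, which is true for $n=0$. By \eqref{eq:model}, $G=\psi_q^h(\Tq Y_n^0)$ satisfies $\norm{G-X_{n+1}}\le2\rho\tau+(1-\rho)\tau$. For $j\in\{q,r\}$ we have $\norm{\mathcal T_jY_{n+1}^0-G}\le2\norm{\mathcal E_n}\le(1-\rho)\tau$. Induction gives $\widehat\gamma\le2\tau$.

Since $\sigma_{q+1}(X_n)\le\tau$, we may take $\theta=\tau/\sigma$. Then $\theta=O(\delta x)$, and $c\le4$ for small $\delta$. Here and below, the implied constants are absolute. Choose $\mu=e^{-x/2}$ and $a=C_1\tau x^{-1/2}$, with $C_1\ge1$ to be fixed. The hypotheses and $\zeta\le2\tau$ give $\chi(a)=O(C_1\delta x)$. As $\rho=e^{-x}\ge e^{-2}$,
\[
\Gamma\le\frac1\mu\Big(\rho\,\frac{1+\theta}{1-\theta}+2\chi(a)\Big)\le e^{-x/2}\big(1+O(C_1\delta x)\big).
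\]
If $C_1\delta$ is small enough, then $\Gamma\le e^{-x/4}$, $ca\le\sigma/4$ and $\tau+3ca<R$. In that case $1-\Gamma$ and $1-\mu^2$ are bounded below by absolute multiples of $x$. Thus $b_k\le Cx^{-1/2}(\mu^k\tau+\eta/x)$, with $C\ge1$ independent of $C_1$. Take $C_1=2C$, so that $b_0\le a$, and then fix $\delta$. Theorem~\ref{thm:small} applies.
\end{proof}

\subsection{Optimality of the convergence factor}

Low-rank Parareal terminates after $N$ iterations when the fine solver is exact. The relevant question is therefore which rate holds uniformly in $N$.

\begin{theorem}[Exact local convergence factor]\label{thm:opt}
Let $1\le q<r\le m$, $\ell<0$, $h>0$ and $0<\theta<1$. Consider
\[
F(X)=\ell X,\qquad X_0=\diag(I_q,\theta I_{r-q},0).
\]
Define the worst amplification of small initial errors by
\[
A_k=\sup_N\ \limsup_{\epsilon\to0}\ \sup\Big\{\epsilon^{-1}\max_{n\le N}\norm{E_n^k}\ :\ Y_n^0\in\Mr,\ \gamma\le\epsilon\Big\}.
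\]
Then $A_k\ge\mu_*^k$ for all $k\ge1$. If $\mu_*<1$, then $A_k^{1/k}\to\mu_*$. In particular,
\[
A_k\to0\quad\Longleftrightarrow\quad|\ell|h>\log\frac{1+\theta}{1-\theta}.
\]
\end{theorem}

\begin{proof}
All flows over one step are multiplication by $\rho$. Assumptions~\ref{ass:1}--\ref{ass:3} hold with $R=\infty$, $\sigma=\rho^N$ and $\varepsilon_q=\eta=K=\Lambda=\zeta=0$, so $\chi(0)=0$. For $\mu_*<\mu<1$, Theorem~\ref{thm:small} with $a\to0$ gives $A_k\le C_\mu\mu^k$, where $C_\mu$ depends only on $\mu,\rho,\theta$.

For the lower bound, let $u_i$ be the coordinate vectors and
\[
H_0=u_{q+1}u_{q+1}^T,\qquad H_1=(u_qu_{q+1}^T+u_{q+1}u_q^T)/\sqrt2 .
\]
The matrix $H_0$ is normal at $\Tq X_n$, and \eqref{eq:wein} gives $\cW H_1=\theta H_1$. So $H_0$ and $H_1$ are eigenvectors of every $D_n$, with eigenvalues $\nu=0$ and $\nu=1/(1-\theta)$. Let $H$ be either of them, and take $Y_n^0=X_n+\epsilon H$ for $n\ge1$.

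Fix $N$ and $k$. For small $\epsilon$, the iterates are invertible in the leading $r\times r$ block and vanish outside it, so $\Tr$ does not change them. By Lemma~\ref{lem:coarse}, $E_n^k=\epsilon e_n^kH+O(\epsilon^2)$, where $e_n^k$ is given by \eqref{eq:explicit} with $\alpha=\rho(1-\nu)$ and $\beta=\rho\nu$. For $\nu=0$ this is $\rho^k$ when $n>k$. For $\nu=1/(1-\theta)$, as $n\to\infty$, $|e_n^k|$ tends to $(\rho\theta/(1-\theta-\rho))^k$ if $\rho<1-\theta$, and to infinity otherwise. Hence $A_k\ge\mu_*^k$. Finally, $\mu_*<1$ is equivalent to $\rho(1+\theta)<1-\theta$.
\end{proof}

The threshold tends to infinity as $\theta\to1$. So a gap at the coarse rank, unlike one at the fine rank, is needed for local convergence uniformly in $N$.

\begin{remark}
The lower bound is not caused by the decay of the solution. Take $m=r=2$, $q=1$, $X_0=\diag(1,\theta)$ and $F(X)=\ell(X-X_0)$, so that $X(t)\equiv X_0$. A coarse trajectory $svv^T$ with $v=(\cos\varphi,\sin\varphi)^T$ obeys $s\dot\varphi=\ell(1-\theta)\sin\varphi\cos\varphi$. To first order, the coarse solver therefore multiplies an error in the direction $H_1$ by $\beta=\rho^{1-\theta}/(1-\theta)\ge\rho/(1-\theta)$. Formula \eqref{eq:explicit} with $\alpha=\rho-\beta$, and the direction $H_0$ as before, again give $A_k\ge\mu_*^k$.
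\end{remark}

\subsection{Summary of the convergence bounds}

The following table compares the results. The last row also requires $b_0\le a$.
\begin{center}
\begin{tabular}{lllll}\toprule
Bound & Field & Gaps & Step size & Stagnation level depends on\\\midrule
\eqref{eq:old}, from~\cite{CGV} & affine & $q$, $r$ & at best $|\ell|h>\log2$ & $\varepsilon_q$, $\varepsilon_r$, $\norm{X_n-\Tr X_n}$\\\addlinespace
Theorem~\ref{thm:large} & nonlinear & $q$ & $2\rho+2c\rho_q<1$ & $\eta$, $\norm{X_n-\Tr X_n}$\\\addlinespace
Theorem~\ref{thm:small} & $F'$ Lipschitz & $q$ & $\rho\frac{1+\theta}{1-\theta}+2\chi(a)<1$ & $\eta$\\\bottomrule
\end{tabular}
\end{center}
The condition in the last row is \eqref{eq:Gamma} for $\mu$ close to $1$. For the problem of Theorem~\ref{thm:opt} with $\theta=0.01$, the exact threshold for $|\ell|h$ is about $0.02$, whereas \eqref{eq:old} needs more than $0.69$.

It remains to estimate $\Lambda$. A direct estimate would involve the Lipschitz constant of $F$. We avoid this by a Landau-type interpolation along straight lines contained in $\Mq$.

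\begin{theorem}[Lipschitz constant of the modeling error]\label{thm:Lambda}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $F'$ be $K$-Lipschitz on each $\cB_t$. If $0<s\le\sigma/3$ and $\tau+2s\le R$, then Assumption~\ref{ass:3} holds with
\[
\Lambda=4\varepsilon_q/s+2Ks .
\]
In particular, for affine $F$ and $R=\infty$, as in~\cite{CGV}, one can take $K=0$ and $\Lambda=12\varepsilon_q/\sigma$.
\end{theorem}

\begin{proof}
Write $\Wb=\Wb_n(t)$. Let $W\in\Mq$ satisfy $\norm{W-\Wb}\le s$. Choose orthonormal coordinates with $W=\diag(S,0)$; then $\norm{S^{-1}}_2\le1/(2s)$. Let $w$ be a unit tangent vector supported in just one of the blocks $(1,1)$, $(2,1)$, $(1,2)$. For $|u|\le s$, the matrix $W+uw$ lies in $\Mq\cap\cB_{t_n+t}$. Its left and right null spaces are spanned by the rows of $L(u)$ and the columns of $M(u)$, where
\[
L(u)=\begin{pmatrix}-uw_{21}S^{-1}&I\end{pmatrix},\qquad M(u)=\begin{pmatrix}-uS^{-1}w_{12}\\ I\end{pmatrix}.
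\]
At most one of them depends on $u$, and $\norm{L(u)}_2\norm{M(u)}_2\le\sqrt5/2$.

We can write $\cN_q(W+uw)=L(u)^TC(u)M(u)^T$, where $C(u)$ is its $(2,2)$ block. Since $L$ and $M$ annihilate tangent vectors,
\[
L(u)F(W+uw)M(u)=L(u)\cN_q(W+uw)M(u)=C(u)+O(u^2).
\]
Thus $p(u)=L(u)(F(W)+uF'(W)w)M(u)$ satisfies $p'(0)=C'(0)$ and $\norm{p(\pm s)}\le\frac{\sqrt5}2(\varepsilon_q+Ks^2/2)$. It is a polynomial of degree at most two, so $p'(0)=(p(s)-p(-s))/(2s)$. Differentiating $L^TCM^T$ now gives
\[
\norm{\cN_q'(W)w}\le\norm{C'(0)}+\frac{\varepsilon_q}{2s}\le\frac{1+\sqrt5}{2}\,\frac{\varepsilon_q}{s}+\frac{\sqrt5}4Ks=:\Lambda_0 .
\]
Splitting a general tangent vector into its three blocks, we get $\norm{\cN_q'(W)}\le\sqrt3\Lambda_0$.

Now let $Y\in\Mq\cap\cB_{t_n+t}$. If $\norm{Y-\Wb}>s$, use $\norm{\cN_q(Y)-\cN_q(\Wb)}\le2\varepsilon_q$. Otherwise put $\Pi=\Wb^+\Wb$. The segments from $\Wb$ to $Y\Pi$ and from $Y\Pi$ to $Y$ consist of matrices of rank at most $q$ within distance $s$ of $\Wb$. They therefore lie in $\Mq$. Their total length is at most $\sqrt2\norm{Y-\Wb}$, and $\sqrt6\Lambda_0\le4\varepsilon_q/s+2Ks$.
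\end{proof}

\section{Lyapunov and Riccati equations}

We check that the hypotheses can hold for arbitrarily stiff nonlinear problems and arbitrarily small steps. Consider
\[
\dot X=AX+XA+B-\omega X^2,\qquad\omega\in\{0,1\},
\]
where $A$ is symmetric, and $B$ and $X_0$ are symmetric positive semidefinite. The solution is then positive semidefinite as well. Since $Y^2-Z^2=Y(Y-Z)+(Y-Z)Z$, we can take
\[
\ell=2\lambda_{\max}(A)+2\omega R,\qquad K=2\omega .
\]
The matrices $AY$, $YA$ and $Y^2$ are tangent at $Y$, so $\cN_j(Y)=\cP_Y^\perp B$. None of these formulas involves $\norm A_2$.

For a concrete family, let $q=1$, $\lambda_{\max}(A)=-1$, and let $u$ be a corresponding unit eigenvector. For small $\vartheta>0$, suppose that
\[
\norm{B-(2+\omega)uu^T}\le\vartheta,\qquad\norm{X_0-uu^T}\le\vartheta .
\]
Then $\frac d{dt}\norm{X-uu^T}\le-2\norm{X-uu^T}+\vartheta$, so $\norm{X(t)-uu^T}\le\vartheta$ for all $t$. Take $R=\sqrt\vartheta$. By \eqref{eq:wei}, every $Y\in\cB_t$, of any rank, satisfies
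\[
\norm{\cP_Y^\perp B}\le\vartheta+3\norm{Y-uu^T}^2\le13\vartheta=:\varepsilon_q .
\]
Hence $\tau=O(\vartheta)$ and $\sigma=1-O(\vartheta)$, and the local error of the fine solver satisfies $\eta\le h\varepsilon_q\le|\ell|h\tau$. Theorem~\ref{thm:Lambda} with $s=R/3$ gives $\Lambda=O(\sqrt\vartheta)$.

For each fixed $h\le1$, Corollary~\ref{cor:std} therefore applies once $\vartheta$ is small enough, uniformly in $m$, $T$ and $\norm A_2$. The error is bounded by a term that decays like $e^{\ell hk/2}$ plus a multiple of the actual local error $\eta$ of the fine solver. The second term vanishes for $r=m$.

\section{Conclusion and future work}

For dissipative nonlinear problems with a gap at the coarse rank and $3\varepsilon_q<2|\ell|\sigma$, low-rank Parareal with large steps converges to a level set by the fine rank alone. For smooth fields and small errors, the step restriction and the convergence factor are governed by \eqref{eq:mustar}, up to the perturbation $\chi$, and this factor cannot be improved in general.

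Several questions remain. We have not optimized $\chi$, and Corollary~\ref{cor:std} needs a large gap; we do not claim that its hypotheses hold for the numerical experiments in~\cite{CGV}. It asks for $\tau/\sigma\lesssim(|\ell|h)^{3/2}$, while the local threshold suggests that the exponent $1$ may suffice. For $r<m$, the a priori bound on $\eta$ through $\varepsilon_r$ can be pessimistic, and sharper bounds for the inputs that Parareal produces would carry over directly. Finally, parabolic problems often damp normal directions much faster than $e^{\ell h}$, which should lead to better factors for that class.

\end{document}
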